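# What Remains of Supermodularity beyond Two Dimensions: The Hessians of Concave Dynamic Programs with Complements

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a finite horizon dynamic program with concave supermodular rewards, additive noise, and additive dynamics given by non-negative matrices, and assume that its value functions are closed and proper. With two state variables they are known to be supermodular, and with three they need not be. We determine which Hessians they can have in dimension $n$. Each Hessian is a sum of negative semidefinite matrices that each have a non-negative off-diagonal entry. This property is preserved by the recursion and reduces to supermodularity when $n=2$. Conversely, every polynomial whose Hessian at a point is interior to this cone agrees near that point with the value function of a two-period problem. For $n\ge3$ the converse fails globally, even in the limit. We derive a sharp bound on substitution between products and an exact comparison theorem for normally distributed demand.

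**Key words:** Preservation of supermodularity, parametric optimization, completely positive matrices, assemble-to-order systems

## 1. Introduction

Structural results in dynamic programming usually rest on a property of the value function that survives both optimization and expectation. For two complementary products, Chen et al. (2013) supply such a property. They study

$$f(x)=\sup_y\{g(y):Ay=x\},\qquad x\in\Re^n, \tag{1}$$

where $A\ge0$ and $g$ is concave and supermodular on a convex sublattice, and prove that $f$ is concave and supermodular when $n=2$. The same then holds for the value functions of

$$v_t(x)=\sup_{y,z}\big\{g_t(y)+h_t(z)+\mathbb E\,v_{t+1}(z-\varepsilon_t):A_ty+z=x\big\},\qquad v_{T+1}=0, \tag{2}$$

where $A_t\ge0$ has any number of columns and $g_t,h_t$ are concave and supermodular. They also give a counterexample for $n=3$, and ask which additional conditions would restore supermodularity.

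This paper asks a different question. *If no condition is added, what do the value functions of (2) retain of the complementarity in the data?* One might expect that nothing but concavity survives a long horizon. In fact something survives in every dimension, and at the level of Hessians it can be identified exactly.

Call $H=-\nabla^2v(x)$ the *curvature* of $v$ at $x$. When its diagonal is positive, call $\rho_{ij}=h_{ij}/\sqrt{h_{ii}h_{jj}}$ the *substitution coefficient* of products $i\ne j$. Supermodularity means $\rho_{ij}\le0$, while concavity allows $\rho_{ij}=1$ for all pairs. Let $\mathcal C$ be the convex hull of the positive semidefinite matrices that have at least one non-positive off-diagonal entry. Under the regularity assumptions at the end of this section, we prove three results.

- Theorem 1 shows that having curvature in $\mathcal C$, suitably defined for nonsmooth functions, is preserved by (2) and by a more general operation. In particular, the average substitution coefficient never exceeds $(n-2)/(n-1)$.
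- Theorem 2 shows that every matrix in the interior of $\mathcal C$ occurs, together with arbitrary higher derivatives up to any finite order. Two periods and separable rewards suffice. Hence the bound $(n-2)/(n-1)$ cannot be lowered.
- Theorem 3 shows that for $n\ge3$ the value functions of (2) also satisfy an inequality that their curvature does not imply. Their limits therefore have no local description.

Earlier work in higher dimensions restricts the problem until supermodularity or a related property is preserved. The closest is Chen et al. (2021), who give necessary and sufficient conditions on the constraint set. Long et al. (2024) characterize supermodularity for two-stage linear programs, and Dziewulski and Quah (2017) give conditions on constraint correspondences. In discrete convex analysis, $L^\natural$-concavity is preserved by addition and $M^\natural$-concavity by convolution, but in general neither is preserved by both (Murota 2003, Chen and Li 2021). To our knowledge, no property beyond concavity was known for (2) with $n\ge3$ and arbitrary $A_t\ge0$.

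Section 2 contains the main results, Section 3 gives two applications, and Section 4 concludes. Proofs not given in the text are in the appendix.

We use the following conventions. Throughout, $n\ge2$. A prime denotes transposition, $e_i$ is a unit vector, $e$ is the vector of ones, and $|\cdot|$ is the Euclidean norm. Inequalities between vectors or matrices are entrywise, and $H\succeq0$ means that $H$ is symmetric positive semidefinite. A *Stieltjes* matrix is a positive definite matrix with non-positive off-diagonal entries. A *completely positive* matrix is a finite sum of matrices $aa'$ with $a\ge0$.

Concave functions may take the value $-\infty$, which encodes constraints. The *indicator* of a set is $0$ on the set and $-\infty$ elsewhere. A concave function is *proper* if it is never $+\infty$ and is finite somewhere, and *closed* if it is upper semicontinuous. Let $\mathcal S_k$ denote the closed proper concave supermodular functions on $\Re^k$. Their domains are convex sublattices. For proper concave $v$ and $\lambda>0$, the *envelope*

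$$v^\lambda(x)=\sup_z\{v(z)-|x-z|^2/(2\lambda)\}$$

is finite and concave and has a Lipschitz gradient. If $v$ is closed, then $v^\lambda\downarrow v$ as $\lambda\downarrow0$.

In (1) and (2) we assume that $g,g_t,h_t$ are closed, proper, concave and supermodular, that $\mathbb E|\varepsilon_t|^2<\infty$, and that each $v_t$ is closed and proper.

## 2. Main results

We first describe the cone $\mathcal C$ and prove the preservation property. We then prove its local converse and show that there is no global one. It is convenient to define $\mathcal C$ by its generators.

**Definition 1.** A vector $w\in\Re^n$ is *mixed* if $\min_iw_i\le0\le\max_iw_i$, and *strictly mixed* if both inequalities are strict. The cone $\mathcal C$ consists of the finite sums of matrices $ww'$ with $w$ mixed.

This cone is closed, since it is generated by a compact set of matrices of trace one. Part (a) below shows that it is the cone described in the introduction, and that membership is a semidefinite feasibility problem.

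**Proposition 1.** *Let $H\succeq0$.*

*(a) If $Ha=0$ for some nonzero $a\ge0$, or if $h_{ij}\le0$ for some $i\ne j$, then $H\in\mathcal C$. Moreover, $H\in\mathcal C$ if and only if $H=H_1+\dots+H_{n-1}$ with $H_i\succeq0$ and $(H_i)_{i,i+1}\le0$.*

*(b) If $H\in\mathcal C$, $\Sigma\succeq0$ and $\Sigma\ge0$, then $\operatorname{tr}(\Sigma H)\le(n-1)\sum_i\sigma_{ii}h_{ii}$. In particular, if $H\in\mathcal C$ has positive diagonal, the average of its substitution coefficients is at most $(n-2)/(n-1)$.*

*(c) Let $n=3$ and let all entries of $H$ be positive. The following are equivalent: $H\in\mathcal C$; $DHD$ is diagonally dominant for some diagonal $D$ with positive diagonal; and $\rho_{12}^2+\rho_{13}^2+\rho_{23}^2+2\rho_{12}\rho_{13}\rho_{23}\le1$.*

By (a), the interior of $\mathcal C$ is nonempty: it contains every positive definite matrix with a negative entry.

**Definition 2.** Let $\mathcal R_0$ be the class of finite concave functions $v$ on $\Re^n$ such that $-\int v\,\nabla^2\theta\,dx\in\mathcal C$ for every smooth compactly supported $\theta\ge0$. A proper function is *residually supermodular* if it is the pointwise limit of a decreasing sequence in $\mathcal R_0$. The class of these functions is denoted by $\mathcal R$.

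Thus $v\in\mathcal R_0$ means that every mollification of $v$ has curvature in $\mathcal C$. The class $\mathcal R_0$ is a translation invariant convex cone. It is closed under finite pointwise limits, because such limits of concave functions are locally uniform (Rockafellar 1970, Theorem 10.8). For the same reason, a member of $\mathcal R$ has curvature in $\mathcal C$ on every open set where it is twice continuously differentiable.

The preservation property comes from the following lemma.

**Lemma 1.** *Let $H\in\mathcal C$ be positive definite, $B\ge0$ an $n\times n$ matrix, $N$ completely positive, and $\lambda>0$. Then $(\lambda I+N+BH^{-1}B')^{-1}\in\mathcal C$.*

*Proof:* Since $\mathcal C$ is closed, we may replace $B$ by $B+\eta I$ for small $\eta>0$ and assume that $B$ is nonsingular. Then $B'$ maps strictly positive vectors to strictly positive vectors, so $(B')^{-1}w$ is mixed whenever $w$ is. Hence $(BH^{-1}B')^{-1}=(B')^{-1}HB^{-1}\in\mathcal C$.

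The matrix $\lambda I+N$ is a sum of matrices $aa'$ with $0\ne a\ge0$, and we add these one at a time. Let $K\in\mathcal C$ be positive definite, and put $s=a'Ka$ and $K_0=K-Kaa'K/s$. The Sherman–Morrison formula gives

$$(K^{-1}+aa')^{-1}=\frac1{1+s}K+\frac s{1+s}K_0 .$$

Since $K_0\succeq0$ and $K_0a=0$, the right side lies in $\mathcal C$ by Proposition 1(a). □

**Theorem 1.** *Let $A\ge0$ be $n\times k$, let $B\ge0$ be $n\times n$, and let $g\in\mathcal S_{k+n}$ and $v\in\mathcal R$. Suppose that*

$$f(x)=\sup_{y,z}\{g(y,z)+v(z):Ay+Bz=x\} \tag{3}$$

*is proper. Then $f^\lambda\in\mathcal R_0$ for all $\lambda>0$. In particular, if $f$ is closed, then $f\in\mathcal R$.*

*Proof:* Write $u=(y,z)$ and $G=[A\ \ B]$. For $\delta>0$ define

$$F_\delta(x)=\max_u\Big\{g(u)+v(z)-\frac\delta2|u|^2-\frac1{2\lambda}|x-Gu|^2\Big\}. \tag{4}$$

As $\delta\downarrow0$, $F_\delta$ increases to the finite function $f^\lambda$. It therefore suffices to show that $F_\delta\in\mathcal R_0$.

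First let $g$ and $v$ be finite and smooth. At the maximizer of (4), the matrix $M=\delta I-\nabla^2g$ is Stieltjes and $H=-\nabla^2v$ lies in $\mathcal C$. By the implicit function theorem and the Woodbury identity,

$$-\nabla^2F_\delta=(\lambda I+GK^{-1}G')^{-1},\qquad K=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}+H\end{bmatrix}.$$

With $S=M_{22}-M_{21}M_{11}^{-1}M_{12}$, block inversion gives

$$K^{-1}=\begin{bmatrix}M_{11}^{-1}&0\\0&0\end{bmatrix}+\begin{bmatrix}-M_{11}^{-1}M_{12}\\I\end{bmatrix}(S+H)^{-1}\begin{bmatrix}-M_{11}^{-1}M_{12}\\I\end{bmatrix}'. \tag{5}$$

The inverse of a Stieltjes matrix is completely positive. This classical fact follows by induction from (5), taken with $H=0$ and a last block of size one. Consequently $N=AM_{11}^{-1}A'$ is completely positive, $\tilde B=B-AM_{11}^{-1}M_{12}\ge0$, and $S$ is Stieltjes. By Proposition 1(a), $S+H$ is a positive definite member of $\mathcal C$. Since

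$$GK^{-1}G'=N+\tilde B(S+H)^{-1}\tilde B',$$

Lemma 1 shows that $-\nabla^2F_\delta\in\mathcal C$.

Next let $g$ be finite and $v\in\mathcal R_0$. Their mollifications satisfy the assumptions of the first case and converge locally uniformly. The objective of (4) is strongly concave, so the maxima converge, and $F_\delta\in\mathcal R_0$.

In general, choose $v_j\in\mathcal R_0$ with $v_j\downarrow v$. The envelopes $g^{1/j}$ decrease to $g$. They are supermodular, because partial maximization over a sublattice preserves supermodularity (Topkis 1998, Theorem 2.7.6). The corresponding objectives in (4) are continuous, have compact superlevel sets, and decrease in $j$. Their maxima therefore decrease to $F_\delta(x)$, which is finite because $f$ is proper. Hence $F_\delta\in\mathcal R_0$. □

Taking $k=0$, $B=I$ and $g=0$ shows that $v^\lambda\in\mathcal R_0$ for every $v\in\mathcal R$. Taking $k=0$, $B=I$ and $v=0$ shows that $\mathcal S_n\subset\mathcal R$.

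**Corollary 1.** *(a) Let $v_\omega\in\mathcal R$ be random, with $v_\omega^\lambda(x)$ integrable for all $\lambda$ and $x$. If $\mathbb Ev_\omega$ is proper, it belongs to $\mathcal R$.*

*(b) All value functions of (2) belong to $\mathcal R$.*

*Proof:* (a) On a box, the absolute value of a finite concave function is at most three times its largest absolute value at the vertices and the center. Fubini's theorem therefore gives $\mathbb Ev_\omega^\lambda\in\mathcal R_0$. These functions decrease to $\mathbb Ev_\omega$ by monotone convergence.

(b) We use backward induction from $v_{T+1}=0$. Envelopes grow at most quadratically, so (a) applies to $v_{t+1}(\cdot-\varepsilon_t)$. The expectation is proper because $v_t$ is. Now apply Theorem 1 with $B=I$ and $g(y,z)=g_t(y)+h_t(z)$. □

**Remark 1.** For $n=2$, Proposition 1(a) gives $\mathcal C=\{H\succeq0:h_{12}\le0\}$, and so $\mathcal R=\mathcal S_2$. For closed functions, Theorem 1 then reduces to the main theorem of Chen et al. (2013). For general $n$, the choice $A=I$, $B=0$ covers the lattice recursion $f(x)=\sup_z\{g(x,z)+v(z)\}$. Steps of this kind may therefore be combined freely with steps of (2).

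**Remark 2.** Unlike $\mathcal S_2$, the class $\mathcal R$ need not be closed under sup-convolution of two of its members. For $n=3$, the indicator of the line spanned by $e_1-e_2$ lies in $\mathcal R$, being the limit of $-j[(x_1+x_2)^2+x_3^2]$. The same holds for $e_2-e_3$. The convolution of the two is the indicator of $\{e'x=0\}$, whose envelope $-(e'x)^2/(6\lambda)$ violates Proposition 1(b). The recursion (2) avoids this because one factor of each convolution is a one-period reward.

We now turn to the converse. The next lemma shows that a random right-hand side in (1) can add up prescribed functions of strictly mixed linear forms.

**Lemma 2.** *Let $w_1,\dots,w_m$ be strictly mixed, $\phi_j:\Re\to\Re$ concave and Lipschitz, $\ell$ affine, and $Q\subset\Re^n$ bounded. There are a matrix $A\ge0$, a continuous separable concave function $g$ on a compact box, and a finitely supported $\varepsilon$ such that the function $f$ of (1) satisfies*

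$$\mathbb Ef(x-\varepsilon)=\ell(x)+\sum_j\phi_j(w_j'x),\qquad x\in Q.$$

Note that $f=v_2$ in (2) when $T=2$, $A_2=A$, $g_2=g$, and $h_2$ is the indicator of $\{0\}$. If also $h_1=0$, $g_1$ is the indicator of $\{0\}$, and $\varepsilon_1=\varepsilon$, then $v_1=\mathbb Ef(\cdot-\varepsilon)$.

**Theorem 2.** *Consider the instances of (2) with $T=2$, separable $g_t$ and $h_t$, and finitely supported noise.*

*(a) Let $\phi$ be a polynomial whose curvature at $x_0$ lies in the interior of $\mathcal C$. Some instance has $v_1=\phi$ near $x_0$. If $\phi$ is quadratic, equality can be obtained on any prescribed bounded set.*

*(b) Let $\psi$ be a minimum of finitely many affine functions of $\bar x=(x_1,\dots,x_{n-1})$. On any prescribed bounded set, some instance has $v_1(x)=\psi(\bar x)$.*

*Proof:* (a) Sums of the form in Lemma 2 keep that form under translation, so we may take $x_0=0$. For each $r$, the powers $(w'x)^r$ with $w$ strictly mixed span the homogeneous polynomials of degree $r$. Indeed, a linear functional annihilating them yields a polynomial in $w$ that vanishes on an open set, so the functional vanishes on every monomial. (This is a standard argument for ridge functions; see Pinkus 2015.) The terms of $\phi$ of degree at least three can thus be written as $\sum_{j\le m_0}P_j(w_j'x)$, with $w_j$ strictly mixed and $P_j(s)=O(s^3)$.

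For small $\delta>0$, the matrix $-\nabla^2\phi(0)-\delta\sum_{j\le m_0}w_jw_j'$ is interior to $\mathcal C$. The matrices $ww'$ with $w$ strictly mixed generate a convex cone whose closure is $\mathcal C$, so that cone contains the interior of $\mathcal C$. Our matrix therefore equals $\sum_{m_0<j\le m}w_jw_j'$ with each $w_j$ strictly mixed.

Put $\phi_j(s)=P_j(s)-\delta s^2/2$ for $j\le m_0$, and $\phi_j(s)=-s^2/2$ for $j>m_0$. Then $\phi(x)-\sum_j\phi_j(w_j'x)$ is affine. Each $\phi_j$ is concave on a compact interval around $0$. Extend it beyond that interval by its tangent lines and apply Lemma 2. If $\phi$ is quadratic, then $m_0=0$ and the intervals can be arbitrarily large.

(b) Choose $c$ such that $\psi(\bar x)+c'\bar x=\min_j\ell_j(\bar x)$, where each $\ell_j$ is affine with strictly positive gradient. Then $x_n-\ell_j(\bar x)$ has a strictly mixed gradient. Let $\bar Q$ be a compact box containing the relevant values of $\bar x$, and let $J$ be a compact interval containing the values of $\min_j\ell_j$ on $\bar Q$. By Lemma 2 we can arrange that

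$$\mathbb Ev_2(z-\varepsilon_1)=-c'\bar z+z_n-\sum_j\big(z_n-\ell_j(\bar z)\big)^+,\qquad z\in\bar Q\times J.$$

The right side is at most $\psi(\bar z)$, with equality at $z_n=\min_j\ell_j(\bar z)$. Take $A_1=e_n$ and $g_1=0$, and let $h_1$ be the indicator of $\bar Q\times J$. □

Part (b) shows that the surviving structure involves all $n$ products jointly: on any $n-1$ of them, every piecewise linear concave function occurs. Part (a) and Corollary 1 answer the question of the introduction.

**Corollary 2.** *The set of curvatures of value functions of (2), at points near which they are twice continuously differentiable, contains the interior of $\mathcal C$ and is contained in $\mathcal C$. The supremum of their average substitution coefficients is $(n-2)/(n-1)$.*

*Proof:* Only the lower bound on the supremum remains. The matrix $\sum_i(e-e_i)(e-e_i)'=I+(n-2)ee'$ lies in $\mathcal C$, so it is a limit of interior points. All of its substitution coefficients equal $(n-2)/(n-1)$. □

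**Example 1.** Let $n=3$, $\rho>0$ and $\phi(x)=-\frac12|x|^2-\rho(x_1x_2+x_1x_3+x_2x_3)$. Every pair of products is a pair of strict substitutes. If $\rho<1/2$, Proposition 1(c) and Theorem 2 show that $\phi$ is a value function of (2) on an arbitrarily large box. If $\rho>1/2$, no value function of (2) agrees with $\phi$ on an open set, whatever the horizon.

For $n=2$, every member of $\mathcal R$ is itself a value function. The next theorem shows that for $n\ge3$ the value functions are not even dense in $\mathcal R$.

**Theorem 3.** *Let $n\ge3$ and*

$$u_0(x)=\max\Big\{\max_i|x_i|,\ \max_{i\ne j}\big(2|x_i|+2|x_j|-3\big)\Big\}.$$

*Then $-u_0\in\mathcal R$. However, there are finitely many points $x_a,z_b\in\Re^n$ and positive weights $m_a,m_b$ such that*

$$\sum_am_av(x_a)\le\sum_bm_bv(z_b) \tag{6}$$

*holds for every value function $v$ of (2), with any horizon, and fails for $v=-u_0$.*

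The proof rests on the fact that both $u_0$ and its conjugate have a rigid facial structure. For $n=3$ the example is modeled on part of the boundary of the 24-cell. Shephard (1964) showed that an indecomposable polytope cannot be approximated by Minkowski sums in a nontrivial way; see Bakaev et al. (2025) for recent work on sums and convex hulls of bounded depth. Here sums and convolutions alternate any number of times. We control them with a separately convex function, an idea taken from bi-convexity (Aumann and Hart 1986) and from local constructions for rank-one convex hulls (Kirchheim 2003).

**Remark 3.** Fix a compact box containing the points in (6). Mollify $-u_0$, add a small quadratic with curvature interior to $\mathcal C$, and approximate the result in $C^2$ on the box by a polynomial. If the changes are small enough, the polynomial violates (6) and has curvature interior to $\mathcal C$ throughout the box. By Theorem 2 it agrees with some value function near each point of the box. Yet on the whole box it is not a pointwise limit of value functions.

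## 3. Applications

### 3.1. Assemble-to-order systems

A firm stocks $n$ components and assembles products according to a bill of materials $A\ge0$. In each period it observes a demand vector $d\ge0$, which is bounded and independent across periods. It then sells $y\in[0,d]$ and buys $q\in[0,\bar q]$ for immediate delivery, where $\bar q$ is finite. Unmet demand is lost. With non-negative vectors $r,c,h$ of prices, purchase costs and holding costs, the profit-to-go satisfies $V_{T+1}=0$ and $V_t=\mathbb Ef_{t,d}$, where

$$f_{t,d}(x)=\max\{r'y-c'q-h'z+V_{t+1}(z):\ Ay-q+z=x,\ 0\le y\le d,\ 0\le q\le\bar q,\ z\ge0\}.$$

The case $\bar q=0$, $h=0$ is a network revenue management problem with divisible resources. Morton (2006) obtains structural results for a related dynamic model with two resources.

**Proposition 2.** *For every bill of materials and every $t$, $V_t$ is residually supermodular.*

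*Proof:* Suppose that $V_{t+1}\in\mathcal R$ is bounded above and that $V_{t+1}(0)\ge0$. Then $f_{t,d}$ is bounded above uniformly in $d$, and $f_{t,d}(0)\ge0$. It is closed because $(y,q)$ ranges over a compact set. Theorem 1, applied in the variables $(y,-q,z)$, gives $f_{t,d}\in\mathcal R$. Its envelope lies between $-|x|^2/(2\lambda)$ and a constant, so Corollary 1(a) completes the induction. □

For three components, Proposition 1(c) gives an alternative wherever $V_t$ is twice continuously differentiable. Either some pair of components is weakly complementary, or the Hessian is diagonally dominant in suitable units.

### 3.2. Comparing demand distributions

When the value function is supermodular, removing positive correlation from normal demand cannot raise the expected profit. When it is only concave, the same conclusion requires the variances to be multiplied by $n$ (see Müller 2001 for both orders). The exact factor for (2) is $n-1$.

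**Proposition 3.** *Let $\Sigma_0,\Sigma_1$ be covariance matrices. The following are equivalent.*

*(i) In every instance of (2), changing the law of one $\varepsilon_t$ from $N(\mu,\Sigma_0)$ to $N(\mu,\Sigma_1)$ does not increase $v_1$.*

*(ii) $w'\Sigma_0w\le w'\Sigma_1w$ for every mixed $w$.*

*These conditions hold whenever $\Sigma_0\ge0$ and $\Sigma_1=(n-1)\operatorname{diag}(\Sigma_0)$. No smaller factor works for all such $\Sigma_0$.*

*Proof:* Assume (ii), and let $v$ be a mollification of $v_{t+1}^\lambda$. Its curvature is bounded and lies in $\mathcal C$. Let $\varepsilon^s$ be normal with mean $\mu$ and covariance $(1-s)\Sigma_0+s\Sigma_1$. The Gaussian interpolation formula (Müller 2001) gives

$$\mathbb Ev(z-\varepsilon^1)-\mathbb Ev(z-\varepsilon^0)=\frac12\int_0^1\mathbb E\operatorname{tr}\big[(\Sigma_1-\Sigma_0)\nabla^2v(z-\varepsilon^s)\big]\,ds\le0 .$$

The inequality passes to $v_{t+1}^\lambda$ by dominated convergence and to $v_{t+1}$ by monotone convergence. Since (2) is monotone in the continuation value, (i) follows.

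Conversely, let $w$ be strictly mixed. As in the proof of Lemma 2, choose a nonsingular $A\ge0$ with $A'w=e_n$. Then $g(y)=-y_n^2$ gives $f(x)=-(w'x)^2$ in (1). For $\varepsilon\sim N(\mu,\Sigma)$ we have $\mathbb Ef(\mu-\varepsilon)=-w'\Sigma w$. So (i) implies (ii) for strictly mixed $w$, and by continuity for all mixed $w$.

The factor $n-1$ suffices by Proposition 1(b). Taking $\Sigma_0=ee'$ and $w=e-e_n$ shows that it is needed. □

## 4. Conclusion

The two dimensional preservation theorem extends to every dimension once supermodularity is replaced by the requirement that the curvature lie in $\mathcal C$. No smaller closed set of curvatures is valid for the recursion (2), even with two periods and separable rewards.

Two questions remain open. Theorem 3 exhibits one nonlocal restriction on value functions, but we do not have a description of all of them. Also, its proof uses additive dynamics, and we do not know whether expectations together with the more general operation (3) generate a dense subset of $\mathcal R$.

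## Appendix

### Proof of Proposition 1

(a) Write $H=\sum_rw_rw_r'$. If $Ha=0$ with $0\ne a\ge0$, then every $w_r$ is orthogonal to $a$ and hence mixed.

Now let $h_{ij}\le0$. If $h_{ii}=0$, then $He_i=0$ and the first case applies. Otherwise $w=He_i$ is mixed, and $H-ww'/h_{ii}$ is positive semidefinite and annihilates $e_i$. So $H\in\mathcal C$. (This is a special case of the rank-one decomposition of Sturm and Zhang 2003.)

This proves the "if" part of the last assertion. The "only if" part holds because every mixed $w$ has $w_iw_{i+1}\le0$ for some $i$.

(b) It suffices to treat $H=ww'$ with $w$ mixed. Write $w=w^+-w^-$. Each of $w^+$ and $w^-$ has at most $n-1$ nonzero entries. For any such vector $a\ge0$,

$$a'\Sigma a\le\Big(\sum_i\sqrt{\sigma_{ii}}\,a_i\Big)^2\le(n-1)\sum_i\sigma_{ii}a_i^2 .$$

Since $\Sigma\ge0$, we have $w'\Sigma w\le(w^+)'\Sigma w^++(w^-)'\Sigma w^-$, and the first claim follows. Taking $\sigma_{ij}=(h_{ii}h_{jj})^{-1/2}$ gives $n+\sum_{i\ne j}\rho_{ij}\le n(n-1)$, which is the second.

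(c) The cone $\mathcal C$ is invariant under positive diagonal scaling, so let $H=I+R$, where $R$ has zero diagonal and off-diagonal entries $\rho_{ij}>0$. Let $r$ be the largest eigenvalue of $R$, with strictly positive eigenvector $d$.

If $H\in\mathcal C$, then (b) with $\Sigma=dd'$ gives $r\le1$. If $r\le1$, then $DHD$ is diagonally dominant for $D=\operatorname{diag}(d)$. A diagonally dominant symmetric matrix with non-negative entries is a non-negative combination of the matrices $e_ie_i'$ and $(e_i+e_j)(e_i+e_j)'$, which lie in $\mathcal C$ when $n=3$. So the first two conditions are both equivalent to $I-R\succeq0$. The proper principal minors of $I-R$ are non-negative, so this is equivalent to $\det(I-R)\ge0$, which is the third condition. □

### Proof of Lemma 2

The hyperplane orthogonal to $w_j$ contains a strictly positive vector, so it has a basis of strictly positive vectors. Append a vector $b\ge0$ with $w_j'b=1$. These $n$ vectors are the columns of a nonsingular matrix $A_j\ge0$ with $A_j'w_j=e_n$.

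Choose $R$ such that $A_j^{-1}Q\subset[-R,R]^n$ for all $j$. Let $A=[A_1\ \cdots\ A_m]$, and for a large constant $L$ let

$$g(y_1,\dots,y_m)=\sum_{i=1}^m\big[m\phi_i(e_n'y_i)+iL\,e'A_iy_i\big],\qquad y_i\in[-R,R]^n.$$

Fix $j$ and $x\in Q$. Define $\hat y$ by $\hat y_j=A_j^{-1}x$, $\hat y_i=Re$ for $i>j$, and $\hat y_i=-Re$ for $i<j$. Then $e_n'\hat y_j=w_j'x$ and $A\hat y=x+\xi_j$, where $\xi_j$ does not depend on $x$.

Let $s$ be a supergradient of $m\phi_j$ at $w_j'x$, and put $p=jLe+sw_j$. We claim that $\hat y$ maximizes $g(y)-p'Ay$. The $j$th block of this function is $m\phi_j(e_n'y_j)-s\,e_n'y_j$, which is maximized at $\hat y_j$. For $i\ne j$, the $i$th block is

$$m\phi_i(e_n'y_i)-s\,w_j'A_iy_i+(i-j)L\,e'A_iy_i .$$

Its first two terms have Lipschitz constants bounded independently of $x$ and $L$, and $A_i'e$ is strictly positive. For $L$ large, the block is therefore increasing when $i>j$ and decreasing when $i<j$. This proves the claim.

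It follows that $f(x+\xi_j)=g(\hat y)=m\phi_j(w_j'x)+jL\,e'x+c_j$ on $Q$, for a constant $c_j$. Let $\varepsilon=-\xi_j$ with $j$ uniformly distributed. This gives the required identity up to an affine function, which we correct by adding an affine function of $Ay$ to $g$. □

### Proof of Theorem 3

We work with the convex functions $u=-v$ and their conjugates $u^*(p)=\sup_x\{p'x-u(x)\}$.

Write $u_0(x)=\max_{b\in W}(b'x-\gamma_b)$. Here $W$ consists of the slopes $\pm e_i$, with $\gamma_b=0$, and the slopes $\pm2e_i\pm2e_j$ for $i\ne j$, with $\gamma_b=3$.

**Step 1: $-u_0\in\mathcal R_0$.** Integration by parts shows that $\int u_0\nabla^2\theta\,dx$ is a non-negative combination of matrices $ww'$, where $w$ is the jump of the gradient across a facet shared by two regions of linearity. Each such facet contains a point lying on at most one of the hyperplanes $x_i=0$ and $x_i=\pm x_j$. By symmetry, assume that this point satisfies $x_1\ge\dots\ge x_n\ge0$.

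If $x_2>x_3$, the active slopes are among $e_1$, $e_2$ and $2e_1+2e_2$. If $x_2=x_3$, they are among $e_1$, $2e_1+2e_2$ and $2e_1+2e_3$. In both cases $w$ has at most two nonzero entries. Since $n\ge3$, it is mixed.

**Step 2: rigidity.** Let $V=\{0\}\cup\{-1,1\}^n\cup\{\pm3e_i:1\le i\le n\}$. For $a\in V$ and $b\in W$, write $a\sim b$ if $u_0(a)=b'a-\gamma_b$. Explicitly:

- the point $0$ is incident to all $\pm e_i$;
- a cube vertex $\sigma$ is incident to all $\sigma_ie_i$ and all $2\sigma_ie_i+2\sigma_je_j$;
- the point $3\tau e_i$, where $\tau=\pm1$, is incident to $\tau e_i$ and all $2\tau e_i\pm2e_j$.

The slopes incident to any one point affinely span $\Re^n$. So do the points incident to any one slope.

Consider arrays $X=(x_a)_{a\in V}$ and $P=(p_b)_{b\in W}$ of vectors in $\Re^n$. Let $X_0$ and $P_0$ be the arrays with $x_a=a$ and $p_b=b$. For closed proper convex $u$, define

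$$\Phi(u;X,P)=\sum_{a\sim b}\big[u(x_a)+u^*(p_b)-x_a'p_b\big].$$

Every term is non-negative, and $\Phi(u_0;X_0,P_0)=0$.

Let $\Gamma(X,P)$ be the orthogonal projection of the vector $(x_a'p_b)_{a\sim b}$ onto the orthogonal complement of the vectors of the form $(\mu_a+\nu_b)_{a\sim b}$. When $\Phi$ is finite, the vector of its terms projects to $-\Gamma$. Hence

$$|\Gamma(X,P)|\le\Phi(u;X,P). \tag{7}$$

The map $\Gamma$ is bilinear and vanishes when either array is constant. Whenever arrays appear as arguments of $\Gamma$, or of the functions $\Lambda$ and $\Psi$ below, we regard them modulo constant arrays. By (7), $\Gamma(X_0,P_0)=0$. We claim that

$$\Gamma(X_0,P)=0\ \Rightarrow\ P\in\Re P_0,\qquad\qquad\Gamma(X,P_0)=0\ \Rightarrow\ X\in\Re X_0. \tag{8}$$

Suppose that $a'p_b=\mu_a+\nu_b$ for all $a\sim b$. On the points incident to $b$, the function $\mu$ is then affine with gradient $p_b$. Adding an affine function to $\mu$ changes $P$ by a constant array, and $\mu=u_0$ corresponds to $P_0$. Taking $b=\pm e_i$ shows that $\mu$ is affine on each facet of the cube $\{-1,1\}^n$. As $n\ge3$, it is affine on each two dimensional face, and hence on the whole cube. After subtracting an affine function and a multiple of $u_0-1$, we may assume that $\mu$ vanishes on the cube and at $0$. For $b=\pm e_i$, the origin and the corresponding facet affinely span $\Re^n$, so $\mu$ also vanishes at $3b$. Thus $\mu=0$, and then $P=0$.

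Suppose next that $x_a'b=\mu_a+\nu_b$ for all $a\sim b$. On the slopes incident to $a$, the function $\nu$ is affine with gradient $x_a$, and $\nu=\gamma$ corresponds to $X_0$. Using $a=0$, subtract an affine function so that $\nu$ vanishes at all $\pm e_i$. On the slopes incident to a cube vertex $\sigma$ we then have $\nu_b=t_\sigma(\sigma'b-1)=t_\sigma\gamma_b$ for some number $t_\sigma$. Since $n\ge3$, adjacent cube vertices share a slope with $\gamma_b=3$, so $t_\sigma=t$ is constant. Thus $\nu=t\gamma$, and then $X=tX_0$. This proves (8).

**Step 3: a lower bound for the values of (1).** Call a closed proper convex function $u$ *basic* if $u^*(p)=\sup_y\{p'Ay+g(y)\}$ for some $A\ge0$ and $g\in\mathcal S_k$. Comparing any $y,\tilde y$ with $y\wedge\tilde y$ and $y\vee\tilde y$ gives

$$u^*(s+c)+u^*(s+d)\le u^*(s)+u^*(s+c+d)\qquad\text{for all }s\in\Re^n\text{ and }c,d\ge0. \tag{9}$$

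Let $\sigma=(1,-1,\dots,-1)$. Given $P$, let $r=p_{e_1}$, and let $s$ be the average of $p_{-e_2},\dots,p_{-e_n}$. Let $d$ be the vector $r-s$ with its first entry replaced by zero. Define the bilinear form $\Lambda(X,P)=(x_0-x_\sigma)'d$.

If $u$ is basic and $r\ge s$, then Fenchel's inequality and (9) give

$$x_\sigma'(r-d)-u(x_\sigma)+x_0'(s+d)-u(x_0)\le u^*(r-d)+u^*(s+d)\le u^*(r)+u^*(s).$$

We have $\sigma\sim e_1$ and $0\sim-e_j$, and $u^*$ is convex. Therefore

$$\Lambda(X,P)\le\big[u(x_\sigma)+u^*(r)-x_\sigma'r\big]+\big[u(x_0)+u^*(s)-x_0's\big]\le\Phi(u;X,P). \tag{10}$$

At $(X_0,P_0)$, the vector $r-s$ is strictly positive and $\Lambda=1$.

**Step 4: a separately sublinear minorant.** Fix Euclidean complements of $\Re X_0$ and $\Re P_0$, with elements $\xi$ and $\eta$. By (8) and continuity, there is $\delta>0$ such that the following hold whenever $|\xi|,|\eta|\le\delta$:

- at $(X_0+\xi,P_0+\eta)$ we have $r\ge s$ and $\Lambda\ge1/2$;
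- the maps $\Gamma(\cdot,P_0+\eta)$ and $\Gamma(X_0+\xi,\cdot)$ are injective on the respective complements.

By compactness, for $L$ large the function

$$q(\xi,\eta)=\delta^2/2-|\xi|^2-|\eta|^2+L\,|\Gamma(X_0+\xi,P_0+\eta)|^2$$

is convex in $\xi$ and convex in $\eta$ on this product of balls. Choose $K>0$ such that $L|\Gamma|^2\le K|\Gamma|$ there.

Let $U$ be the set of pairs $X=\alpha(X_0+\xi)$, $P=\beta(P_0+\eta)$ with $\alpha,\beta>0$ and $|\xi|,|\eta|<\delta$. It is a product of two open convex cones. Define

$$(K+\delta^2)\,\Psi(X,P)=\begin{cases}\max\{K|\Gamma(X,P)|,\ \alpha\beta\,q(\xi,\eta)\},&(X,P)\in U,\\K|\Gamma(X,P)|,&\text{otherwise.}\end{cases}$$

We claim that $\Psi$ is sublinear in each argument. Fix $P$. If $P$ lies outside its cone, then $\Psi(\cdot,P)$ is a seminorm. Otherwise $\Psi(\cdot,P)$ is convex on the open cone $\{\alpha>0,\ |\xi|<\delta\}$, because the perspective of a convex function is convex. It equals a seminorm outside the closed cone generated by $\{X_0+\xi:|\xi|\le\delta/\sqrt2\}$, because $q<K|\Gamma|$ when $|\xi|>\delta/\sqrt2$. So $\Psi(\cdot,P)$ is locally convex away from the origin. It is positively homogeneous, and hence continuous everywhere. It is therefore convex on every line missing the origin, and by continuity on every line. The argument for $\Psi(X,\cdot)$ is the same.

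Clearly $\Psi(X_0,P_0)>0$. Say that a closed proper convex function $u$ is *admissible* if

$$\Phi(u;X,P)\ge\Psi(X,P)\qquad\text{for all }X,P .$$

Then $u_0$ is not admissible. Every basic function is admissible. Outside $U$ this follows from (7). On $U$, (7) and (10) give

$$(K+\delta^2)\Psi\le K|\Gamma|+\alpha\beta\delta^2/2\le K|\Gamma|+\delta^2\Lambda\le(K+\delta^2)\Phi .$$

**Step 5: admissibility is preserved.** Let $m_a$ and $m_b$ be the numbers of incidences of $a$ and $b$. By sublinearity, for each $X$ there is a set $Z(X)$ such that $\Psi(X,P)=\max_{\zeta\in Z(X)}\sum_b\zeta_b'p_b$. Minimizing over $P$ and using $u^{**}=u$, we find that $u$ is admissible if and only if

$$\sum_bm_b\,u\Big(\frac{\zeta_b+\sum_{a\sim b}x_a}{m_b}\Big)\le\sum_am_a\,u(x_a)\qquad\text{for all }X\text{ and }\zeta\in Z(X). \tag{11}$$

The points in (11) do not depend on $u$. Admissibility is therefore preserved by sums and expectations whenever the result is closed and proper. It is preserved by translations, because $\Phi(u(\cdot-c);X,P)=\Phi(u;X-c,P)$ and $\Psi$ ignores constant arrays.

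Exchanging the roles of $X$ and $P$ shows that admissibility is also equivalent to a family of inequalities of the form (11) for $u^*$. So if $u_1$ and $u_2$ are admissible, and $u$ is closed and proper with $u^*=u_1^*+u_2^*$, then $u$ is admissible.

Now consider (2). The functions $-v_{T+1}$ and $-h_t$ are basic, with $A=I$. If $-v_{t+1}$ is admissible, then so is

$$u_1=-h_t-\mathbb Ev_{t+1}(\cdot-\varepsilon_t),$$

which is closed by Corollary 1(a) and proper because $v_t$ is. Moreover,

$$(-v_t)^*(p)=u_1^*(p)+\sup_y\{p'A_ty+g_t(y)\}.$$

The last term is closed and convex in $p$, and it is proper because the left side is. It is thus the conjugate of a basic function. By induction, every $-v_t$ is admissible.

Since $u_0$ is not admissible, it violates one of the inequalities (11). That inequality, written for $v=-u$, is (6). □
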